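# MEASURED STABILITY AND ERROR CERTIFICATES IN LEARNING THEORY

Claude

*Autonomous unpublished manuscript*

A stability bound on the expected error of a learning algorithm can be used only after the stability has been proved. Rakhlin, Mukherjee and Poggio asked whether rerunning the algorithm could take the place of such a proof. We show that it can, provided that well-predicted points are deleted more often than the others. An exact identity for this *tilted deletion* gives an upper confidence bound on the expected error of a mixture of the retrained predictors. The bound is valid for every algorithm and every distribution. Suitably tuned, it is as tight, up to a constant, as the leave-one-out estimate happens to be accurate. Accuracy $\varepsilon$ then costs order $\log(1/\delta)/\varepsilon$ training points, whereas a holdout set costs order $\log(1/\delta)/\varepsilon^2$. A variant certifies a single predictor with two runs. We prove that this cost is optimal, and that data-independent splits cannot attain it without exponentially many runs. With a few unlabeled points, we also obtain intervals for the predictor trained on the whole sample which are always valid and have the minimax length for $L_1$-stable algorithms.

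*Keywords*: Stability; generalization; leave-one-out estimate; confidence bounds.

## 1. Introduction

A user of a learning algorithm would like to train on nearly all of the data and still know how well the result predicts. We study this problem in the setting of [19]. The sample $S=(z_1,\dots,z_n)$ is drawn i.i.d. from an unknown measure $\mu$ on $\mathcal Z=\mathcal X\times\mathcal Y$. A symmetric algorithm $\mathcal A$ maps each finite sample $s$ to a predictor, whose loss at $z$ is written $\ell(s;z)\in[0,1]$. All functions are assumed measurable.

For $s=(z_1,\dots,z_m)$, let $s^{\setminus i}$ denote $s$ without $z_i$. The *expected*, *empirical* and *leave-one-out* errors are

$$I_{\exp}(s)=\mathbb E_z\ell(s;z),\qquad I_{\rm emp}(s)=\frac1m\sum_{i=1}^m\ell(s;z_i),\qquad I_{\rm loo}(s)=\frac1m\sum_{i=1}^m\ell(s^{\setminus i};z_i).$$

On an i.i.d. sample, the deviation of the leave-one-out estimate from the expected error of a leave-one-out predictor is

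$$\Phi^\circ_m:=I_{\exp}(z_2,\dots,z_m)-I_{\rm loo}(z_1,\dots,z_m).$$

This variable has mean zero. It is often small, but not always.

**Example 1.1.** Let the labels be fair coin flips, and let $\mathcal A$ predict everywhere the parity of its training labels. The expected error is $1/2$, yet $I_{\rm loo}(S)=0$ with probability $1/2$.

There are two standard remedies. One is to prove that $\mathcal A$ is stable, which is out of reach for many algorithms in use. The other is to hold out $r$ points. This works for every algorithm, but gives accuracy only of order $\sqrt{K/r}$ at confidence $1-\delta$. Here and below,

$$K:=\log(1/\delta).$$

The paper [19] closes by asking whether stability can be measured by repeated runs of the algorithm, and whether the measurement says anything about performance. Call a computable number a *certificate* for a predictor if it bounds the expected error from above with probability at least $1-\delta$, whatever $\mathcal A$ and $\mu$ may be. **We seek a certificate that requires no assumptions, like the holdout bound, and yet has the accuracy of the leave-one-out estimate.**

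The main result is such a certificate. We delete $r$ points one at a time, favoring those with small leave-one-out loss, and average the leave-one-out estimates seen along the way. Adding at most $2K/r$ to this average certifies the corresponding mixture of predictors (Theorem 3.3).

Suppose it happens that $\mathbb E|\Phi^\circ_m|\le\varepsilon$ at the sample sizes visited. Then the certificate exceeds the truth by at most $2(K+1)/r$, with probability at least $1-2r\varepsilon$. Moreover, each retained sample is within total variation distance $r\varepsilon$ of an i.i.d. sample (Corollary 4.2). When $\varepsilon$ is of order $n^{-1/2}$, giving up about $\sqrt n$ points therefore buys the accuracy of a test set of size proportional to $n$.

The paper is organized as follows. Section 2 reviews earlier work and explains the idea. Section 3 proves the identity and the validity of the certificate, and Sec. 4 bounds its excess over the truth. Section 5 treats single predictors, including $\mathcal A(S)$ itself. Section 6 gives the lower bounds, and Sec. 7 lists open problems. Throughout, $n\ge4$ and $1\le r\le n/2$.

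## 2. Historical Remarks and Motivation

Devroye and Wagner [6] bounded the second moment of the leave-one-out deviation by the $L_1$-stability of the algorithm; see also [11, 19]. Bousquet and Elisseeff [3] obtained exponential bounds from uniform stability $\beta$. Their result was sharpened in [7, 8, 5], and Nguyen-Cung and Nguyen [17] recently reached the optimal order $\beta K+\sqrt{K/n}$. Bayle *et al.* [1] derived asymptotic confidence intervals for cross-validation. In all these results, validity rests on a stability assumption.

Kim and Barber [12] showed that stability cannot be usefully tested from limited data when the algorithm is a black box. Luo and Barber [14] proved a similar result for the error averaged over training samples. Our results are compatible with theirs, because we certify the predictors actually fitted and make no claim about a population stability.

Several bounds require no stability assumption. The $k$-fold and progressive validation bounds of Blum, Kalai and Langford [2] are the closest to ours. They also concern a mixture of predictors, and they have the holdout rate. Kääriäinen [10] used unlabeled data to transfer such bounds to the final predictor, a device we borrow in Sec. 5.2. The PAC-Bayesian bound of [15] profits from observed agreement with predictors trained on half of the data, but retains a complexity term. Compression arguments [4, 18] exploit the removal of correctly predicted points, and are informative when a small subsample determines the predictor.

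A heuristic calculation shows what tilting adds. Take a constant algorithm whose loss has variance $v$. Delete points with probabilities proportional to $1+\lambda(1-\ell)$, with $\lambda$ small. Each deletion raises the observed error by about $\lambda v/n$, so the average over $r$ steps is biased upward by about $\lambda rv/(2n)$. Now

$$\frac{\lambda rv}{2n}+\frac K{\lambda r}\ \ge\ \sqrt{\frac{2vK}n},$$

and the right side is the usual confidence width. The tilt creates a bias proportional to the variance of the estimate, although that variance is never computed. We shall see that the same mechanism works for every algorithm.

The identity behind it has the form of Jarzynski's equality [9] and of annealed importance sampling [16]. Weights that are affine in the loss are familiar from confidence bounds obtained by betting [20]. We know of no earlier use of these ideas to choose which training points to delete.

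## 3. Tilted Deletion

### 3.1. *An exact identity*

Fix $\lambda\in(0,1]$ and put $\varphi(u)=1+\lambda(1-u)$. This function is affine and maps $[0,1]$ onto $[1,1+\lambda]$.

**Definition 3.1.** *Tilted deletion* starts from $S_0=S$. Given $S_{k-1}=s=(z_1,\dots,z_m)$, it sets $S_k=s^{\setminus i}$ with probability

$$\frac{\varphi(\ell(s^{\setminus i};z_i))}{m\,\varphi(I_{\rm loo}(s))},\qquad i=1,\dots,m.\tag{3.1}$$

These probabilities sum to one because $\varphi$ is affine. Write

$$L_k=I_{\rm loo}(S_{k-1}),\qquad R_k=I_{\exp}(S_k),\qquad W_k=\prod_{j=1}^k\frac{\varphi(L_j)}{\varphi(R_j)},\qquad W_0=1.$$

The $L_k$ are observed and the $R_k$ are not. The sample $S_k$ is in general no longer i.i.d., and $W_k$ is exactly the weight that corrects for this.

**Theorem 3.2.** *For every algorithm, every $\mu$, every $0\le k\le r$ and every function $F\ge0$,*

$$\mathbb E[W_kF(S_k)]=\mathbb EF(z_1,\dots,z_{n-k}).\tag{3.2}$$

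*In particular, $\mathbb EW_k=1$.*

**Proof.** We use induction on $k$, the case $k=0$ being trivial. Let $m=n-k+1$. Conditioning on $S$ and the first $k-1$ deletions gives $\mathbb E[W_kF(S_k)]=\mathbb E[W_{k-1}H(S_{k-1})]$, where

$$H(s)=\frac1m\sum_{i=1}^m\frac{\varphi(\ell(s^{\setminus i};z_i))}{\varphi(I_{\exp}(s^{\setminus i}))}\,F(s^{\setminus i}).$$

Here the factor $\varphi(L_k)$ in $W_k$ has canceled against the denominator of (3.1). By the induction hypothesis, the expectation equals $\mathbb EH(z_1,\dots,z_m)$ for an i.i.d. sample. In the $i$th term, integrate first over $z_i$. The ratio integrates to one since $\varphi$ is affine, and $\mathbb EF(z_1,\dots,z_{m-1})$ remains. □

### 3.2. *The certificate*

Set $w_k=1/\varphi(L_k)$ and $w=\sum_{k=1}^rw_k$, so that $w_k\le1$ and $w\ge r/(1+\lambda)$. Consider the randomized predictor that uses $\mathcal A(S_k)$ with probability $w_k/w$. Its expected error and its proposed certificate are

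$$\bar R=\frac1w\sum_{k=1}^rw_kR_k,\qquad U=\frac1w\sum_{k=1}^rw_kL_k+\frac K{\lambda w}.$$

For $\lambda=1$, the last term is at most $2K/r$.

**Theorem 3.3.** *For every algorithm and every $\mu$, we have $\mathbb P(\bar R>U)\le\delta$.*

**Proof.** Since $\log x\ge1-1/x$ and $\varphi(L_j)-\varphi(R_j)=\lambda(R_j-L_j)$,

$$\log W_k\ge\lambda\sum_{j=1}^kw_j(R_j-L_j).\tag{3.3}$$

Thus $\bar R>U$ implies $W_r>1/\delta$. Apply Markov's inequality and Theorem 3.2. □

If the loss is convex in the prediction, $U$ also certifies the deterministic weighted average of the predictors. A randomized algorithm is covered by conditioning on its seed.

**Remark 3.4.** The procedure makes at most $nr$ runs, and this can be reduced to $Br$. At each step, draw $B$ distinct candidate indices uniformly, let $L_k$ be the average of their leave-one-out losses, and delete one of them with probability proportional to $\varphi$ of its loss. The function $H$ above is unchanged, so both theorems remain true. The case $B=1$ is a form of progressive validation.

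## 4. Bounding the Excess of the Certificate

Theorem 3.3 leaves open the possibility that tilting makes the estimates pessimistic or the predictors poor. We now show that the accuracy of the leave-one-out estimate on *i.i.d.* samples controls both effects. As long as the estimates have been accurate, $W_k$ is not small. The current sample then behaves like an i.i.d. one, so the next estimate is accurate as well.

Put $Y_k=\lambda\sum_{j\le k}(L_j-R_j)_+$. By (3.3) and the definition of $U$,

$$W_k\ge e^{-Y_k},\qquad U-\bar R\le(1+\lambda)\,\frac{K+Y_r}{\lambda r}.\tag{4.1}$$

The probabilities (3.1) are at most $2/m$. Hence, for any $g\ge0$, Theorem 3.2 gives

$$\mathbb E[W_{k-1}\,g(S_{k-1},S_k)]\le\frac2m\sum_{i=1}^m\mathbb E\,g(Z,Z^{\setminus i}),\qquad Z\sim\mu^m,\quad m=n-k+1.\tag{4.2}$$

In particular, by symmetry, for any $h\ge0$,

$$\mathbb E[W_{k-1}\,h(L_k-R_k)]\le2\,\mathbb Eh(-\Phi^\circ_m).\tag{4.3}$$

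In this section, assumptions on $\Phi_m^\circ$ are made for $n-r<m\le n$, and only for the algorithm and distribution at hand.

### 4.1. *General algorithms*

**Theorem 4.1.** *Let $t\ge0$, and suppose that $\mathbb E(-\Phi^\circ_m-t)_+\le\gamma$. There is an event $G$ of probability at least $1-4\lambda r\gamma e^{\lambda rt}$ on which*

$$U-\bar R\le2t+\frac{2(K+1)}{\lambda r},\qquad \min_{k\le r}W_k\ge e^{-1-\lambda rt}.$$

*Consequently, for every $F\ge0$ and $k\le r$,*

$$\mathbb E[\mathbf 1_GF(S_k)]\le e^{1+\lambda rt}\,\mathbb EF(z_1,\dots,z_{n-k}).\tag{4.4}$$

*If $t=0$, the law of each $S_k$ is within total variation distance $2\lambda r\gamma$ of $\mu^{n-k}$.*

**Proof.** Let $X_k=\lambda\sum_{j\le k}(L_j-R_j-t)_+$. Then $Y_k\le\lambda rt+X_k$, so (4.1) gives $e^{-X_k}\le e^{\lambda rt}W_k$. Therefore

$$1-e^{-X_r}=\sum_{k=1}^r\big(e^{-X_{k-1}}-e^{-X_k}\big)\le\lambda e^{\lambda rt}\sum_{k=1}^rW_{k-1}(L_k-R_k-t)_+.$$

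Taking expectations and using (4.3),

$$\mathbb E\big(1-e^{-X_r}\big)\le2\lambda r\gamma e^{\lambda rt}.\tag{4.5}$$

Take $G=\{X_r\le1\}$. The bound on its probability follows from Markov's inequality, since $1-e^{-1}>1/2$. The two inequalities on $G$ follow from (4.1), and (4.4) then follows from (3.2).

Finally, let $t=0$. For any set $E$ of samples,

$$\mathbb P(S_k\in E)-\mu^{n-k}(E)=\mathbb E[(1-W_k)\mathbf 1_{S_k\in E}]\le\mathbb E\big(1-e^{-X_r}\big),$$

and (4.5) applies. □

**Corollary 4.2.**

(a) *Let $\lambda=1$ and suppose that $\mathbb E|\Phi_m^\circ|\le\varepsilon$. With probability at least $1-2r\varepsilon$,*

$$U-\bar R\le\frac{2(K+1)}r.$$

*Each $S_k$ is within total variation distance $r\varepsilon$ of an i.i.d. sample.*

(b) *Suppose in addition that $\mathbb E(I_{\exp}(z_1,\dots,z_m)-I_0)_+\le\varepsilon$ for some number $I_0$ and all $n-r\le m<n$. With probability at least $1-8r\varepsilon$,*

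$$U\le I_0+\frac{2K+3}r.$$

(c) *Let $K\ge2$ and suppose that $(\mathbb E|\Phi^\circ_m|^K)^{1/K}\le\sigma$. Put $t=e^3\sigma$ and let $K/(2t)\le\lambda r\le K/t$. With probability at least $1-\delta$,*

$$U-\bar R\le8e^3\sigma.$$

**Proof.** For (a), take $t=0$. Since $\Phi^\circ_m$ has mean zero, we may take $\gamma=\varepsilon/2$.

For (b), the mixture weights are at most $2/r$, so (4.4) gives $\mathbb E[\mathbf 1_G(\bar R-I_0)_+]\le2e\varepsilon$. The event $G\cap\{\bar R>I_0+1/r\}$ thus has probability at most $2er\varepsilon$. Combine this with (a).

For (c), Young's inequality gives $(x-t)_+\le|x|^K/(Kt^{K-1})$, so we may take $\gamma=te^{-3K}/K$. The complement of $G$ has probability at most $4e^{-2K}\le\delta$. On $G$, the excess is at most $2t+4t(K+1)/K\le8t$. □

A user who had proved the moment bound in (c) would obtain a confidence width $e\sigma$ from Markov's inequality. The certificate has the same order of accuracy, and it stays valid if the moment bound is false.

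**Remark 4.3.** The right $r$ need not be known. With $\lambda=1$, compute the certificate for each $r=2^j\le n/2$ at level $\delta/((j+1)(j+2))$. Report the smallest one, together with its mixture. By the union bound the result is valid at level $\delta$. It satisfies (b) for each of these $r$ that meets the assumptions, with $K$ replaced by $K+2\log(2+\log_2r)$.

### 4.2. *The sub-Gaussian case*

If $\Phi^\circ_m$ were known to be sub-Gaussian with parameter $\sigma$, Chernoff's bound would give the width $\sigma\sqrt{2K}$. For small $\lambda$ and large $K$, the certificate matches this width in expectation, including the constant.

**Theorem 4.4.** *Suppose that $\mathbb Ee^{\theta\Phi^\circ_m}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. If $\lambda r=\sqrt{2K}/\sigma$, then*

$$\mathbb E(U-\bar R)_+\le(1+\lambda)\,\sigma\big(\sqrt{2K}+2\big).$$

**Proof.** For $\theta>0$, the inequality $e^{\theta x_+}\le1+e^{\theta x}$, together with (4.1) and (4.3), gives

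$$\mathbb E\exp\big(\theta(L_k-R_k)_+-Y_{k-1}\big)\le4e^{\theta^2\sigma^2/2}.$$

Let $y_k=\mathbb EY_k+\log4$. Applying Jensen's inequality and optimizing over $\theta$, we get $\mathbb E(L_k-R_k)_+\le\sigma\sqrt{2y_{k-1}}$. Hence

$$y_k\le y_{k-1}+\lambda\sigma\sqrt{2y_{k-1}}\le\big(\sqrt{y_{k-1}}+\lambda\sigma/\sqrt2\big)^2.$$

It follows that $\sqrt{y_r}\le\sqrt{\log4}+\lambda r\sigma/\sqrt2$, and so $\mathbb EY_r\le2\lambda r\sigma+(\lambda r\sigma)^2/2$. Substitute this in (4.1). □

### 4.3. *Stable algorithms*

Stability now serves only to predict how tight the certificate will be. In the following examples, the stability bounds are assumed for sample sizes between $n-r$ and $n$.

**Example 4.5 (Mean-square stability).** Suppose that

$$\mathbb E\big(\ell(z_1,\dots,z_m;z)-\ell(z_2,\dots,z_m;z)\big)^2\le\beta_2^2.$$

We recall the standard covariance argument [6, 7]. For $Z\sim\mu^m$, put $g_i=I_{\exp}(Z^{\setminus i})-\ell(Z^{\setminus i};z_i)$. Define $g_1'$ and $g_2'$ in the same way, but with both $z_1$ and $z_2$ removed from the training sample.

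The products $g_1'g_2$, $g_1g_2'$ and $g_1'g_2'$ have mean zero, as one sees by integrating over $z_1$ or $z_2$. Thus

$$\mathbb Eg_1g_2=\mathbb E(g_1-g_1')(g_2-g_2')\le\beta_2^2.$$

Also $\mathbb Eg_i^2\le1/4$ and $\mathbb E|I_{\exp}(Z^{\setminus1})-I_{\exp}(Z^{\setminus i})|\le2\beta_2$. Together these give

$$\mathbb E|\Phi^\circ_m|\le\mathbb E\Big|\frac1m\sum_ig_i\Big|+2\beta_2\le3\beta_2+n^{-1/2},\tag{4.6}$$

and Corollary 4.2(a) applies.

**Example 4.6 (Uniform stability).** Suppose that replacing one training point changes the loss by at most $\beta$ everywhere. The following inequality is proved in [17]. Let $g_1,\dots,g_m$ be functions of independent variables $z_1,\dots,z_m$, with $\mathbb E_{z_i}g_i=0$ and $|\mathbb E[g_i\mid z_i]|\le1$. If changing any $z_j$ with $j\ne i$ changes $g_i$ by at most $b$, then

$$\Big\|\sum_ig_i\Big\|_p\le15pmb+2\sqrt{pm},\qquad p\ge2.$$

This applies to the $g_i$ of Example 4.5 with $b=2\beta$, and their average is within $\beta$ of $\Phi^\circ_m$. For $2\le K\le n$, Corollary 4.2(c) therefore holds with

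$$\sigma=31\beta K+3\sqrt{K/n}.$$

This is the order of the optimal bound for known $\beta$.

## 5. Certifying a Single Predictor

### 5.1. *Resubstitution estimate: two runs*

The CV (Removal) Stability of [19] compares the loss at a training point before and after that point is removed. We now show that one measurement of this kind certifies the empirical error.

Run the algorithm on $S$ and record $\ell_i=\ell(S;z_i)$. Draw $r$ indices successively without replacement, each with probability proportional to $2-\ell_i$ among those remaining. Let $V$ be the set drawn, and let $T$ be the sample with these points removed. Run the algorithm on $T$ and record $\ell_i'=\ell(T;z_i)$.

**Definition 5.1.** The *Measured CV Stability* is

$$\hat\beta_{\rm cv}:=\frac1r\sum_{i\in V}(\ell_i'-\ell_i)_+.$$

**Theorem 5.2.** *For every algorithm and every $\mu$, with probability at least $1-\delta$,*

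$$I_{\exp}(T)\le I_{\rm emp}(S)+2\hat\beta_{\rm cv}+\frac rn+\frac{2K}r.$$

**Proof.** Let $i_1,\dots,i_r$ be the indices drawn. Let $a_k$ be the average of $2-\ell_i$ over the indices available at the $k$th draw, and let $b=2-I_{\exp}(T)$. Define

$$W=\prod_{k=1}^r\frac{a_k\,(2-\ell'_{i_k})}{b\,(2-\ell_{i_k})}.$$

Given $S$, a sequence of distinct indices is drawn with probability $\prod_k(2-\ell_{i_k})/((n-k+1)a_k)$. Therefore

$$\mathbb EW=\frac{(n-r)!}{n!}\sum_{i_1,\dots,i_r}\mathbb E\prod_{k=1}^r\frac{2-\ell'_{i_k}}b=1.$$

Indeed, the indices are fixed in each term of the sum, so the factors are conditionally independent with mean one given $T$. Thus $\log W\le K$ with probability at least $1-\delta$.

Removing $k-1$ out of $n$ numbers in $[1,2]$ changes their average by at most $(k-1)/n$. Since the logarithm is increasing and 1-Lipschitz on $[1,2]$,

$$\log W\ge r\log\frac{a_1}b-\frac{r^2}{2n}-r\hat\beta_{\rm cv}.$$

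To finish, note that $I_{\exp}(T)-I_{\rm emp}(S)=a_1-b\le a_1\log(a_1/b)$ and $a_1\le2$. □

For $r$ near $\sqrt{2nK}$, the last two terms of the bound add up to about $\sqrt{8K/n}$.

The proof did not use the origin of the $\ell_i$. They may be any scores in $[0,1]$ computed from $S$, with their average in place of $I_{\rm emp}(S)$. For an interpolating algorithm, cross-validation losses are a natural choice.

### 5.2. *The predictor trained on the whole sample*

Losses on the sample alone cannot give a nontrivial certificate for $\mathcal A(S)$. An algorithm can be altered, at sample size $n$ only, to have loss one outside its training points, and none of those losses would change. A few unlabeled points remove this obstacle. Define

$$\rho(s,s';x)=\sup_y|\ell(s;(x,y))-\ell(s';(x,y))|.$$

In classification, this is the indicator that the two predictors disagree at $x$.

Let $x_1',\dots,x_r'$ be fresh unlabeled points. For a function $d:\mathcal X\to[0,1]$ chosen independently of them, let $\hat d$ be its average over these points and $\bar d$ its mean under $\mu$. Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb Ee^{r\bar d/2-r\hat d}\le1$. Hence

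$$\mathbb P\big(\bar d>2\hat d+2K/r\big)\le\delta.\tag{5.1}$$

Taking $d=\rho(S,T;\cdot)$ and using Theorem 5.2, we find that with probability at least $1-2\delta$,

$$I_{\exp}(S)-I_{\rm emp}(S)\le2\hat\beta_{\rm cv}+2\hat d+\frac rn+\frac{4K}r.$$

This bounds the generalization gap of an arbitrary algorithm by quantities measured in two runs.

For a two-sided interval, run the procedure of Sec. 3 with $\lambda=1$, and set

$$d=\frac1w\sum_{k=1}^rw_k\,\rho(S,S_k;\cdot),\qquad U^+=U+2\hat d+\frac{2K}r.$$

Repeat the construction with the same algorithm, scored by the loss $1-\ell$. Let $U^-$ be one minus the resulting bound.

**Theorem 5.3.** *For every algorithm and every $\mu$,*

$$\mathbb P\big(U^-\le I_{\exp}(S)\le U^+\big)\ge1-4\delta.$$

*Suppose further that $\mathbb E\rho(Z,Z^{\setminus1};x)\le\beta_1$ for $Z\sim\mu^m$, a fresh point $x$, and all $n-r\le m\le n$. Then, with probability at least $1-15r(\sqrt{\beta_1}+n^{-1/2})$,*

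$$U^+-U^-\le\frac{8K+6}r.$$

**Proof.** Coverage follows from Theorem 3.3, from (5.1), and from $|I_{\exp}(S)-\bar R|\le\bar d$.

For the length, put $u=r(\sqrt{\beta_1}+n^{-1/2})$. We may assume $u\le1/15$. Example 4.5 applies with $\beta_2=\sqrt{\beta_1}$. By (4.6), the event $G$ of Theorem 4.1 with $t=0$ has probability at least $1-6u$.

Let $\rho_k=\mathbb E_x\rho(S_{k-1},S_k;x)$. The triangle inequality gives $\bar d\le\sum_k\rho_k$. On $G$ we have $W_{k-1}\ge1/e$, so (4.2) gives $\mathbb E[\mathbf 1_G\rho_k]\le2e\beta_1$. Therefore

$$\mathbb E[\mathbf 1_G(\bar d+2\hat d)]\le6er\beta_1.$$

By Markov's inequality, outside an event of probability $6u+17u^2$, both $G$ and $\bar d+2\hat d\le1/r$ hold. In that case

$$U^+-I_{\exp}(S)\le(U-\bar R)+\bar d+2\hat d+\frac{2K}r\le\frac{4K+3}r.$$

The lower endpoint is treated in the same way, and $12u+34u^2\le15u$. □

In binary classification, $\beta_1$ is the $L_1$-Stability of [19], averaged over the sample. At fixed confidence and for suitable $r$, the interval has length $O(\sqrt{\beta_1}+n^{-1/2})$ in probability. This is the rate of [19, Theorem 4.2], but coverage no longer depends on stability.

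## 6. Lower Bounds

### 6.1. *The number of deletions and the need for tilting*

A *resampling procedure of depth $r$* chooses sets $V\subset\{1,\dots,n\}$ with $|V|\le r$, possibly at random and adaptively. For each set, it observes the $n$ losses on $S$ of the predictor trained without the points in $V$. It then returns a mixture of these predictors and a number $U$.

The procedure is *$\delta$-valid* if, for every symmetric algorithm and every $\mu$, the expected error of the mixture exceeds $U$ with probability at most $\delta$. It is *oblivious* if the sets are chosen independently of the data. The procedures of Secs. 3 and 5.1 have depth $r$. Holdout, $k$-fold cross-validation, repeated random splitting and progressive validation are oblivious.

**Theorem 6.1.** *Let $\delta<1/4$ and $\kappa=\log(1/(4\delta))$. Consider a constant algorithm whose loss is $0$ or $1$ with equal probability. On this problem, every $\delta$-valid procedure of depth $r$ returns, with probability at least $1/2$,*

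$$U\ge\frac12+\frac12\tanh\frac\theta2,\qquad\text{where }\theta=\frac\kappa r.$$

*If the procedure is oblivious and makes at most $Q$ runs, the same holds with*

$$\theta=\frac\kappa{\sqrt{r(\kappa+\log Q)}}.$$

**Proof.** We construct an overfitting algorithm that sometimes looks exactly like the constant one. The construction uses the Poisson matching idea of Li and Anantharam [13].

Fix the internal randomness of the procedure. In the first case, let $\mathcal V$ consist of all sets of size at most $r$. In the second, let it consist of the sets queried. For $v\in\{0,1\}^n$, let $U(v)$ be the output when every run returns the loss vector $v$. For the constant algorithm, the output is $U(v)$ with $v$ uniform. Write $v(V)=\sum_{i\in V}v_i$, and define

$$C(v)=2^{-n}\sum_{v'\in\{0,1\}^n}\ \max_{V\in\mathcal V}e^{\theta(v'(V)-v(V))}.$$

Let $p=e^\theta/(1+e^\theta)=\frac12+\frac12\tanh\frac\theta2$. In the second problem, an input $x$ is an infinite sequence of independent Bernoulli($p$) bits, and every label is zero. The hypotheses are the coordinates $x\mapsto x(j)$, so each has expected error $p$.

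Let $\tau_1<\tau_2<\cdots$ be an independent Poisson process of unit rate. On a sample $s$, the algorithm $\mathcal A_\tau$ selects the first $j$ minimizing

$$\log\tau_j+\theta\sum_{x\in s}x(j).$$

For almost every $\tau$, this is a well-defined symmetric algorithm, namely a penalized empirical risk minimizer.

Mark each $\tau_j$ with the loss vector of hypothesis $j$ on $S$. The marks are i.i.d., with law $P(v)$ proportional to $e^{\theta\sum_iv_i}$. A marked point $(\tau,v)$ is the unique minimizer for all $V\in\mathcal V$ exactly when no other point $(\tau',v')$ satisfies

$$\tau'\le\tau\max_{V\in\mathcal V}e^{\theta(v(V^c)-v'(V^c))}.$$

Since $P(v')e^{\theta\sum_i(v_i-v_i')}=P(v)$, this region has intensity $\tau P(v)2^nC(v)$. By the Mecke formula, the probability that a common unique minimizer exists and has mark $v$ is

$$\int_0^\infty P(v)\,e^{-\tau P(v)2^nC(v)}\,d\tau=\frac{2^{-n}}{C(v)}.$$

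These events are disjoint for different $v$. On each of them the procedure returns $U(v)$, and it errs if $U(v)<p$. Apply validity to each $\mathcal A_\tau$, and average over $\tau$. This gives

$$\mathbb E\big[\mathbf 1_{U(v)<p}/C(v)\big]\le\delta,$$

where the expectation is over uniform $v$ and the internal randomness. By the Cauchy–Schwarz inequality,

$$\mathbb P(U(v)<p)^2\le\delta\,\mathbb EC(v).$$

It remains to show that $\mathbb EC(v)\le e^\kappa$. In the first case, $C(v)\le e^{\theta r}=e^\kappa$.

In the second case, put $x=\theta\sqrt r$. For independent uniform $v$ and $v'$, we have $\mathbb Ee^{t(v'(V)-v(V))}\le e^{t^2r/4}$. Bounding the maximum by an $\ell_a$ norm and applying Jensen's inequality, we get

$$\log\mathbb EC(v)\le\frac{\log Q}a+\frac{ax^2}4\qquad\text{for all }a\ge1.$$

The choice $a=1+2\sqrt{\log Q}/x$ bounds the right side by $x^2/4+x\sqrt{\log Q}$. With $u=\sqrt{\log Q/(\kappa+\log Q)}$, this equals $\kappa\big((1-u^2)/4+u\big)$, which is at most $\kappa$. □

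For $r\le\sqrt n$, Theorem 5.2 attains the order $K/r$ on this problem with two runs. At fixed confidence and $r=\sqrt n$, its accuracy is of order $n^{-1/2}$. An oblivious procedure of the same depth with polynomially many runs is limited to order $n^{-1/4}/\sqrt{\log n}$. In particular, Theorem 5.2 is false if the deleted points are chosen uniformly.

Deeper runs do not help in general. Change both algorithms in the proof to have loss identically one on samples smaller than $n-r$. Deeper runs then return the same vector in both problems, and every mixture in the second problem has expected error at least $p$. The same lower bounds follow, although the first algorithm still satisfies $\mathbb E|\Phi^\circ_m|\le1/(2\sqrt m)$ for every $m$.

### 6.2. *The rate for $L_1$-stable algorithms*

The term $\sqrt{\beta_1}$ obtained from Theorem 5.3 cannot be improved by any method, even one that knows the algorithm and its stability.

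**Theorem 6.2.** *Let $10^4\le J\le n$. There are a binary classification algorithm and a finite family of distributions, each with $\beta_1\le2/J$ at all sample sizes, with the following property. Take any interval computed from $S$ and $J$ further labeled observations. Under some distribution in the family, the probability that it contains $I_{\exp}(S)$ and has length at most $1/(100\sqrt J)$ is at most $1/4$.*

**Proof.** Put $\pi=(1-1/J)^n\le e^{-1}$ and $N=1+\lfloor1/\pi\rfloor$. Inputs are $J\times N$ binary matrices, and all labels are zero. For $c\in\{1,\dots,N\}^J$, let $\mu_c$ set each entry $x(j,c_j)$ to zero, and make the other entries independent Bernoulli($1/J$).

In row $j$, the algorithm selects the first position $\hat c_j$ that is zero throughout the sample, or position one if there is none. It predicts $\max_jx(j,\hat c_j)$.

Adding a training point changes $\hat c_j$ with probability at most $1/J$. Each such change affects a fresh prediction with probability at most $2/J$. Summing over the rows gives $\beta_1\le2/J$. Moreover,

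$$I_{\exp}(S)=1-(1-1/J)^X,\qquad X=\#\{j:\hat c_j\ne c_j\},$$

and the possible values of $I_{\exp}(S)$ are at least $1/(eJ)$ apart.

Draw $c$ uniformly. Given all $n+J$ observations, the $c_j$ are independent, and each is uniform on the positions of its row that were always zero.

Call a row *ambiguous* if exactly two of its positions are zero throughout $S$, and both stay zero on the further observations. Rows are ambiguous independently, each with probability

$$(N-1)\pi(1-\pi)^{N-2}(1-1/J)^J\ge\frac{1-e^{-1}}{4e}>\frac1{20}.$$

By Hoeffding's inequality, at least $J/40$ rows are ambiguous, except with probability $e^{-J/800}$.

Each ambiguous row contributes a conditionally independent fair bit to $X$. On the event above, no value of $X$ has conditional probability greater than $\sqrt{40/J}$. An interval of length $1/(100\sqrt J)$ contains at most $e\sqrt J/100+1$ possible values of $I_{\exp}(S)$. The probability in question, averaged over $c$, is therefore at most

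$$\sqrt{40}\,\Big(\frac e{100}+\frac1{\sqrt J}\Big)+e^{-J/800}<\frac14.\qquad\square$$

## 7. Summary and Open Problems

The closing questions of [19] have a positive answer. Rerunning an algorithm yields valid bounds on the expected error, and these bounds inherit the accuracy of the leave-one-out estimate. The choice of deleted points matters: uniform deletion of $r$ points supports accuracy of order $r^{-1/2}$, up to the logarithm of the number of runs, while tilted deletion supports the optimal order $r^{-1}$.

Our sharpest results concern a mixture of predictors. For a single predictor from a uniformly stable algorithm, we have certified only a term of order $\sqrt\beta$. Can order $\beta$ be certified with polynomially many runs?

Choosing $r$ from the data adds a term of order $\log\log r$ to $K$. We do not know whether this is necessary.

Finally, Theorem 5.2 allows arbitrary scores. Which inexpensive scores make the Measured CV Stability small for large interpolating models?
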